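\documentclass{article}
\usepackage{amsmath,amssymb}
\usepackage[left=2.8cm,top=2cm,bottom=2cm,right=2.8cm]{geometry}

\newcommand{\qed}{\mbox{}\nolinebreak\hfill\rule{2mm}{2mm}\par\medbreak}
\newcommand{\Proof}{\noindent{\bf Proof. }}
\newcommand{\Step}[1]{\par\medskip\noindent{\it #1}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\M}{{\cal M}}
\newcommand{\LL}{{\cal L}}
\newcommand{\E}{{\cal E}}
\newcommand{\D}{{\cal D}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\title{The highest mean opinion under local interactions:\\ a sharp law for the loss at bounded contrast}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract}: Reynolds and Torres found the highest mean opinion (HMO) of a nonlinear opinion model with uniform stubbornness when any two agents may be linked. We ask how close to that value one can come when only neighbours interact. In the continuum, this amounts to maximizing the total population of the diffusive logistic equation over the diffusion coefficient. In dimension $d\ge2$ the unrestricted value is still the supremum. For generic smooth convictions on the torus, we then determine the order of the loss when the largest value of the coefficient is at most $K$ times the smallest. The sign of a cut constant decides the outcome. If it is positive and $d\ge2$, the loss vanishes for large $K$. If it is negative, the loss has exact order $1$ on the circle, $K^{-1/2}$ in dimension two, and $K^{-1}$ in every higher dimension. In the negative case, and for $d\le4$, the original model on a lattice of $N$ agents has a loss of exact order $N^{-(d-1)/d}$.\\

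\noindent{\bf AMS Subject Classification: 91D30, 92D25, 49J45, 35J61}.

\section{Introduction}\label{s1}

The average opinion of a community depends on who talks to whom. A planner who wishes to raise it can seldom create ties between arbitrary people, or make one tie infinitely stronger than another. It is therefore important to know which conclusions about optimal networks survive when interactions are local and of comparable strength.

We work with the model of \cite{LRS,ReTu} under uniform stubbornness, normalized to one:
\begin{equation}\label{model}
x_i'=\sum_{j=1}^N a_{ij}(x_j-x_i)+(u_i-x_i)x_i,\qquad i=1,\dots,N .
\end{equation}
Here $x_i$ is an opinion, $u_i>0$ is a conviction, and $a_{ij}=a_{ji}\ge0$. Positive solutions converge to a unique positive equilibrium. Reynolds and Torres \cite{RT} proved that its highest possible mean, the {\bf HMO}, is the average of the arithmetic and the quadratic mean of the convictions. Their optimal network is a chain that visits the agents in order of conviction, wherever those agents happen to live.

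If the agents fill a region $\Omega$ of volume one and interact only with their neighbours, the equilibrium equation becomes
\begin{equation}\label{pde}
-\dv(a\nabla x)=f(x):=x\,(u-x)\quad\text{in }\Omega .
\end{equation}
We take for $\Omega$ the torus $\T^d=\mathbb{R}^d/\mathbb{Z}^d$, or a bounded Lipschitz domain with the no-flux condition. The conviction $u$ and the {\it medium} $a$ are measurable, bounded, and bounded away from zero. The {\it contrast} of $a$ is $\sup a/\inf a$. Equation \eqref{pde} has a unique solution $x_a$ with values in $[\inf u,\sup u]$, and we put
$$
\M(a)=\int_\Omega x_a,\qquad \M^*=\frac12\Big(\int_\Omega u+\|u\|_{2}\Big).
$$
Thus $\M^*$ is the value found in \cite{RT}. Our question is the following: {\bf how much of the HMO is lost when interactions are local and their contrast is bounded?} In other words, we study
$$
\LL(K)=\M^*-\sup\{\M(a):\ a\text{ has contrast at most }K\}.
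$$

Call $u$ {\it generic} if it is a smooth function on $\T^d$ whose critical points are nondegenerate and whose critical values differ from each other and from $\|u\|_2$. To such a function we attach a cut constant $\gamma(u)$. It is negative, for instance, when $u$ has a local maximum below $\|u\|_2$. Our main result is that, for generic $u$ with $\gamma(u)<0$,
\begin{equation}\label{law}
\LL(K)\asymp
\begin{cases}
1 & \text{if } d=1,\\
K^{-1/2} & \text{if } d=2,\\
K^{-1} & \text{if } d\ge3,
\end{cases}
\qquad K\ge1,
\end{equation}
with constants depending on $u$. For generic $u$ and $d\ge2$, the loss vanishes at a finite contrast if and only if $\gamma(u)>0$. The remaining case $\gamma(u)=0$ is nowhere dense, and there we obtain only the upper bounds in \eqref{law}.

Equation \eqref{pde} is also the basic logistic model of spatial ecology, where $\M(a)$ is the total population. Lou \cite{Lou} showed that it exceeds $\int u$ for constant $a$ and nonconstant $u$. Later work treats its dependence on a constant rate \cite{LL}, on the resources \cite{MNP} and on directed movement \cite{RB}. The best rate for two patches is computed in \cite{JOSP}. We know of no earlier determination of its supremum over variable coefficients, or of the rate at which that supremum is approached. Optimal coefficient problems with fixed bounds are usually relaxed by homogenization \cite{Al,BCM}. Arbitrary networks are limits of three-dimensional media of unbounded contrast \cite{CS}, and the realizability of a given gradient field by some conductivity is studied in \cite{BMT}. The law \eqref{law} measures the contrast needed to approximate a state that no medium realizes.

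Section \ref{s2} reduces the design of a medium to the choice of a profile and a flux, and shows that $\sup\M=\M^*$ for every $u$ when $d\ge2$. Section \ref{s3} introduces $\gamma$ and decides when bounded contrast suffices. Section \ref{s4} proves the lower bounds in \eqref{law}. Sections \ref{s5} and \ref{s6} construct matching media for $d=2$ and $d\ge3$. Section \ref{s7} returns to \eqref{model} on a lattice, and Section \ref{s8} collects the conclusions.

\section{The upper bound and approximate equilibria}\label{s2}

Throughout the paper,
$$
\tau=\|u\|_2,\qquad h=\frac{u+\tau}{2},\qquad g=f(h)=\frac{u^2-\tau^2}{4}.
$$
The function $h$ is the ideal state of \cite{RT}. Its source $g$ has mean zero and has the sign of $h-\tau$. The letters $c,C$ denote positive constants that may depend on $u$ and change from line to line.

\begin{proposition}\label{p1}
For every medium, $\M^*-\M(a)=\tau^{-1}\|x_a-h\|_2^2$ and $\int a|\nabla x_a|^2\le C$.
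\end{proposition}

\Proof
Integrating \eqref{pde} gives $\int x_a^2=\int ux_a$. Also $\int h^2=\tau\int h=\tau\M^*$. Expanding $\int(x_a-h)^2$ gives the identity. Testing \eqref{pde} with $x_a$ gives the energy bound.
\qed

So we must approximate $h$ by equilibria. Given $0<\alpha\le\beta$, a Lipschitz profile $y$ with values in $[\frac12\inf u,2\sup u]$, and a bounded field $J$, define the {\it defect}
\begin{equation}\label{defect}
\E(y,J)=\int_\Omega\Big(\frac{|J|^2}{\beta}+\alpha|\nabla y|^2+J\cdot\nabla y\Big)_+ .
\end{equation}
We write $\|\cdot\|_1$ also for the total variation of a measure. If $\Omega$ has a boundary, $J$ is required to have no flux through it. The next lemma is an error estimate in the spirit of Prager and Synge \cite{PS}.

\begin{lemma}\label{key}
Let $d\ge2$ and $K=12(d+1)\beta/\alpha$. Then
$$
\LL(K)\le C\big(\|y-h\|_2^2+\|\dv J-g\|_1+\E(y,J)\big),
$$
where $C$ depends only on the bounds of $u$. Media with two values suffice.
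\end{lemma}

\Proof
Denote the quantity in parentheses by $\varepsilon$.

\Step{Step 1: a matrix coefficient.} At a given point put $\xi=\nabla y$ and $P=|J|^2/\beta+\alpha|\xi|^2$. Suppose first that $P\le-2J\cdot\xi$. Then $p=-J-\alpha\xi/2$ satisfies $|p|^2\le(2\beta-\alpha/2)\,p\cdot\xi$. We set $A=\frac\alpha2 I+p\otimes p/(p\cdot\xi)$, omitting the last term if $p=0$, and get $J+A\xi=0$.

Otherwise, let $A$ be $\beta I$ on $\xi^\perp$. If $\xi\neq0$, let its eigenvalue along $\xi$ be the point of $[\alpha,\beta]$ nearest to $|J\cdot\xi|/|\xi|^2$. Distinguishing the two endpoints from the interior, we find that $Q=J+A\xi$ satisfies
$$
A^{-1}Q\cdot Q\le4\big(P+(J\cdot\xi)_+\big)\le8(P+J\cdot\xi).
$$
Altogether $\frac\alpha2I\le A\le2\beta I$ and $\int A^{-1}Q\cdot Q\le8\varepsilon$.

\Step{Step 2: stability.} Let $x$ solve \eqref{pde} with coefficient $A$, and write $[\psi]^2=\int A\nabla\psi\cdot\nabla\psi$. Since $A\nabla y=Q-J$ and $|g-f(y)|\le C|h-y|$, every bounded $\psi\in H^1$ satisfies
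\begin{equation}\label{resid}
\Big|\int A\nabla y\cdot\nabla\psi-\int f(y)\psi\Big|\le C\varepsilon^{1/2}\big([\psi]+\|\psi\|_2\big)+\varepsilon\|\psi\|_\infty .
\end{equation}
Put $\ell=\log(x/y)$, $\psi_1=x-y^2/x$ and $\psi_2=y-x^2/y$. As in \cite{BO}, we use the identities
$$
A\nabla x\cdot\nabla\psi_1+A\nabla y\cdot\nabla\psi_2=(x^2+y^2)A\nabla\ell\cdot\nabla\ell,\qquad
f(x)\psi_1+f(y)\psi_2=-(x+y)(x-y)^2 .
$$
With $S=[\ell]^2+\|x-y\|_2^2$ they give $S\le C\varepsilon^{1/2}([\psi_2]+\|\psi_2\|_2)+C\varepsilon$. Next, test \eqref{resid} and the equation of $x$ with $y-x$. This gives $[y-x]^2\le C(S+\varepsilon)$. Since $\psi_2=(y-x)(1+e^\ell)$, we have $[\psi_2]+\|\psi_2\|_2\le C(S+\varepsilon)^{1/2}$. Hence $S\le C\varepsilon$ and $\|x-h\|_2^2\le C\varepsilon$.

\Step{Step 3: scalar media.} We use the $G$-closure theorem of Murat--Tartar and Lurie--Cherkaev \cite[Chapter 2]{Al}. Let $0<a_0<a_1$ have harmonic mean $a_-$ and arithmetic mean $a_+$. Suppose that, almost everywhere, the eigenvalues $\lambda_i$ of a symmetric matrix field lie in $[a_-,a_+]$ and satisfy
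$$
\sum_i\frac1{\lambda_i-a_0}\le\frac1{a_--a_0}+\frac{d-1}{a_+-a_0},\qquad
\sum_i\frac1{a_1-\lambda_i}\le\frac1{a_1-a_-}+\frac{d-1}{a_1-a_+}.
$$
Then the field is a $G$-limit of scalar coefficients with values in $\{a_0,a_1\}$.

Take $a_0=\alpha/(2d+2)$ and $a_1=6\beta$, so that $a_-\le2a_0\le\alpha/2$ and $a_+\ge2\beta$. For our $A$, the first sum is at most $1/a_0$ and its bound is at least $1/a_0$. The second sum is at most $3d/(2a_1)$ and its bound is at least $(2d-1)/a_1$. So the theorem applies. The equilibria of the scalar media are bounded in $H^1$, and their limit points solve \eqref{pde} with coefficient $A$. By uniqueness they converge to $x$ in $L^2$. Proposition \ref{p1} completes the proof.
\qed

\begin{theorem}\label{t1}
Let $d\ge2$, and let $\Omega$ be the torus or a bounded Lipschitz domain of volume one. For every bounded measurable $u$ with $\inf u>0$, we have $\sup_a\M(a)=\M^*$.
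\end{theorem}

\Proof
Approximate $u$ in $L^2$ by a function $\tilde u$ that is constant on each of finitely many disjoint closed balls nearly filling $\Omega$. Off the balls, let $\tilde u$ equal its quadratic mean $\tilde\tau$ over the balls. The associated source $\tilde g$ then vanishes off the balls.

Let $y=\tilde h$, except in a thin shell inside each ball, where $y$ passes radially and linearly to the outer value $\tilde\tau$. In the ball with centre $z_i$, put $J=\tilde g\,(z-z_i)/d$. The complement of the balls is connected and $\int\tilde g=0$. Hence $J$ extends to a bounded field with $\dv J=\tilde g$, by solving a Neumann problem in a smooth connected part of that complement. Everywhere $J\cdot\nabla y\le0$, so $\E(y,J)\to0$ as $\alpha\to0$ and $\beta\to\infty$. Now apply Lemma \ref{key}.
\qed

\section{When bounded contrast suffices}\label{s3}

From now on $\Omega=\T^d$ and $u$ is generic. Maxima and minima are local ones, and the other critical points are saddles. A maximum below the level $\tau$, or a minimum above it, is called {\it misplaced}.

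An {\it upper set} is a nonempty open set $U\ne\T^d$ whose boundary consists of finitely many components of regular level sets of $h$, with $U$ lying on the higher side, and only on that side, of each. The components may belong to different levels. We define
$$
\gamma(u)=\inf_{U\text{ upper set}}\ \frac{\int_Ug}{\int_{\partial U}|\nabla h|}.
$$
The condition $\gamma>0$ is a local form of the partial sum condition of \cite[Theorem 4]{RT}, and a relative of Gale's cut condition \cite{Ga}.

Let $\D$ be the set of continuous functions of the form $\dv J$, where for some $c,C>0$
\begin{equation}\label{desc}
|J|\le C|\nabla h|,\qquad J\cdot\nabla h\le-c|\nabla h|^2 .
\end{equation}
It is a convex cone containing $-\Delta h$.

\begin{lemma}\label{cone}
Let $d\ge2$.
\begin{itemize}
\item[(a)] If $G\in\D$, every function of mean zero close enough to $G$ in $L^\infty$ is the divergence of a field satisfying \eqref{desc}, with uniform constants. In particular, $\D$ is open among continuous functions of mean zero.
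\item[(b)] Let $\psi$ be a finite signed measure with $\int G\,d\psi\ge0$ for all $G\in\D$. Then $\psi=\psi_0\,dz+\sum_pm_p\delta_p$, where the sum is over the extrema, with $m_p\ge0$ at maxima and $m_p\le0$ at minima. Near each regular point, $\psi_0$ is a nondecreasing function of $h$. Each set $\{\psi_0>\lambda\}$ is null, conull, or a limit in measure of upper sets.
\end{itemize}
\end{lemma}

\Proof
(a) It suffices to write any bounded $G'$ of mean zero as $\dv J$ with $|J|\le C\|G'\|_\infty|\nabla h|$. Near a critical point, taken as origin, use $z\int_0^1G'(sz)s^{d-1}ds$ times a cutoff. What remains of $G'$ is bounded, has mean zero, and vanishes on small balls around the critical points. Solve the Neumann problem on the connected complement of these balls. The gradient of the solution is bounded by $C\|G'\|_\infty$, and we extend it by zero.

(b) If $J$ is smooth, vanishes at the critical points and satisfies $J\cdot\nabla h\le0$, then $\dv J\in\overline\D$. Near a regular point take coordinates $(h,\zeta)$, and use $J=\pm\varphi\,\partial_{\zeta_i}$ and $J=-\varphi\,\partial_h$ with $\varphi\ge0$. This shows that $\psi$ has there a density which is a nondecreasing function of $h$.

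In Morse coordinates at a critical point $p$, use $J=\varphi(z/r)Mz$, where $\varphi(0)=1$ and $M$ is diagonal with $Mz\cdot\nabla h\le0$. Letting $r\to0$ gives $m_p\operatorname{tr}M\ge0$. The trace can be positive at a maximum, negative at a minimum, and of either sign at a saddle. This proves the claim about atoms.

The components of the level sets of $h$ form a finite graph, the Reeb graph, with one vertex for each critical point. The function $\psi_0$ is nondecreasing along each open edge. At a saddle $p$, each local component of $\{h>h(p)\}$ borders each local component of $\{h<h(p)\}$ along regular points. So the values of $\psi_0$ on the edges just above a vertex are at least those on the edges just below it. Let $W=\{\psi_0>\lambda\}$. At each vertex, add a short neighbourhood of the vertex to $W$ if $W$ meets an edge just below it, and remove such a neighbourhood otherwise. The result is empty, the whole torus, or an upper set.
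\qed

\begin{theorem}\label{t2}
Let $u$ be generic and $d\ge2$. Then $\LL(K)=0$ for some finite $K$ if and only if $\gamma(u)>0$.
\end{theorem}

\Proof
Let $\gamma>0$ and $G=g+\gamma\Delta h$. Then $\int_UG\ge0$ for every upper set. Small neighbourhoods of maxima, and complements of small neighbourhoods of minima, show that $G\ge0$ at maxima and $G\le0$ at minima. By Lemma \ref{cone}(b) and the layer cake formula, $\int G\,d\psi\ge0$ for every $\psi$ as in that lemma. By the Hahn--Banach theorem $G\in\overline\D$, and so $g=G-\gamma\Delta h\in\D$. The corresponding field has $\E(h,J)=0$ for small $\alpha$ and large $\beta$, and Lemma \ref{key} applies.

Conversely, let $\alpha_n\le a_n\le K\alpha_n$ and $x_n=x_{a_n}\to h$ in $L^2$. Since $h$ is not constant, the energy bound and Poincar\'e's inequality bound $\alpha_n$ from above. Testing with $h$ gives $\int f(x_n)h\le C(K\alpha_n)^{1/2}$. The left side tends to $\int g\,(h-\tau)>0$, so $\alpha_n\ge\alpha>0$. By $G$-compactness \cite[Chapter 1]{Al}, $-\dv(A\nabla h)=g$ for some bounded matrix field $A\ge\alpha I$. Test this equation with approximations of $1_U$ that are nondecreasing functions of $h$ near each component of $\partial U$. We obtain $\gamma\ge\alpha$.
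\qed

\noindent{\bf Examples.} Fix a small component of a superlevel set around each maximum (a {\it cap}) and of a sublevel set around each minimum (a {\it cup}).
\begin{enumerate}
\item If some extremum is misplaced, its cap or the complement of its cup shows that $\gamma<0$.
\item Suppose that no extremum is misplaced. An upper set is invariant under the ascending gradient flow and is a union of level components. Hence it lies in the union of the caps, or its complement lies in the union of the closed cups, or it contains a cap and misses a cup. In the first two cases the ratio defining $\gamma$ has a positive lower bound, because $\int_{\partial U}|\nabla h|=-\int_U\Delta h$. If moreover $\{u=\tau\}$ is connected, then $g$ has one sign on $U$ or on its complement. This bounds the ratio in the third case too, so $\gamma>0$.
\end{enumerate}

\begin{remark}\rm
If $\gamma=0$, no extremum is misplaced. So there are upper sets that contain a fixed cap, miss a fixed cup, and have $\int_Ug\to0$. Lower $u$ slightly in that cap and raise it in that cup, keeping $\tau$ fixed. This makes $\gamma$ negative. Since $\gamma<0$ is an open condition in $C^2$, the case $\gamma=0$ is nowhere dense.
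\end{remark}

\section{Lower bound for the loss}\label{s4}

When $\gamma<0$, some upper set consumes more than it produces. Flux must then enter it against the slope of $h$, through a region where the equilibrium is far from $h$.

\begin{theorem}\label{t3}
Let $u$ be generic with $\gamma(u)<0$. Then $\LL(K)\ge c$ if $d=1$, $\LL(K)\ge cK^{-1/2}$ if $d=2$, and $\LL(K)\ge cK^{-1}$ if $d\ge3$.
\end{theorem}

\Proof
Fix an upper set with $\int_Ug<0$, with boundary components $\Sigma_j\subset\{h=s_j\}$. Let the collar $N_j$ be the component of $\{|h-s_j|<3\delta\}$ containing $\Sigma_j$. For small $\delta$, the closed collars are disjoint and free of critical points. Moreover,
\begin{equation}\label{deficit}
\int\psi g\le-2c_1\quad\text{whenever }0\le\psi\le1\text{ and }\psi=1_U\text{ off the collars},
\end{equation}
with $c_1>0$. Let $\alpha\le a\le K\alpha$, $x=x_a$ and $e=x-h$. We may assume that $\|e\|_2$ is smaller than a suitable constant. Then $\alpha\le C$ by the energy bound and Poincar\'e's inequality. Also, each $\psi\in H^1$ as in \eqref{deficit} satisfies
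\begin{equation}\label{neg}
\int a\nabla x\cdot\nabla\psi=\int\psi f(x)\le-c_1 .
\end{equation}
Let $\Theta$ be $0$ on $(-\infty,-\delta]$, $1$ on $[\delta,\infty)$, and linear in between.

First take $\psi=\Theta(h+\bar e-s_j)$ on $N_j$, where $\bar e$ is $e$ truncated to $[-\delta,\delta]$. Outside $E=\{|e|>\delta\}$ we have $\nabla x\cdot\nabla\psi\ge0$, and on $E$ we have $|\nabla\psi|\le C$. Therefore
$$
c_1\le C\int_Ea|\nabla x|\le C(K\alpha|E|)^{1/2},
$$
which gives
\begin{equation}\label{low1}
\|e\|_2^2\ge\delta^2|E|\ge\frac{c}{K\alpha}.
\end{equation}
Since $\alpha\le C$, this settles $d\ge3$.

Next, call the slice $N_j\cap\{h=s_j+r\}$ {\it clean} if $|e|\le\delta$ on it. Suppose that each collar has a clean slice with $r\in(2\delta,3\delta)$ and another with $-r\in(2\delta,3\delta)$. Let $\psi=\Theta(x-s_j)$ between the two slices and $\psi=1_U$ elsewhere. The traces match, so $\psi\in H^1$. Also $\nabla x\cdot\nabla\psi\ge0$, which contradicts \eqref{neg}. Hence, in some collar, no slice is clean for $r$ in an interval of length $\delta$.

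If $d=1$, slices are points, and $\|e\|_2^2\ge c$. If $d=2$, slices are closed curves, and on almost every slice that is not clean
$$
\delta^2\le\max e^2\le C\int\big(e^2+|e||\nabla e|\big).
$$
Integrate in $r$ and use $\|\nabla e\|_2\le C\alpha^{-1/2}$. This gives $\|e\|_2^2\ge c\alpha$. Multiplying by \eqref{low1}, we get $\|e\|_2^4\ge c/K$.
\qed

\section{Construction of near-optimal media for $d=2$}\label{s5}

We will alter $h$ along corridors of width $w$. At the critical contrast they cannot be insulated: they leak a flux of order one, which must drain away downhill. A corridor placed across a valley would dam that flow. We therefore lead the corridors through saddles, along a spanning tree and its dual. Moving critical values along separatrices is a classical device \cite{Mi}, and so is the pairing of a tree with its dual graph (see \cite{Ep}).

Three conventions serve in this section and the next. We put $\chi(r)=\min\{1,(2-r)_+\}$. A field $\tilde J$ given in a chart $\Phi$ stands for $D\Phi\,\tilde J/|\det D\Phi|$. This preserves divergences as measures, and changes $|J|$ and $J\cdot\nabla y$ only by bounded positive factors. Finally, let $\Gamma_{p,e}$ be a circular sector (a cone cut by a ball) with vertex $p$, axis $e$, small aperture and small radius $r_0$. We define
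$$
F_{p,e}(z)=c\,(z-p)\big(|z-p|^{-d}-r_0^{-d}\big)1_{\Gamma_{p,e}}(z),
$$
with $c$ chosen so that $\dv F_{p,e}=\delta_p-1_{\Gamma_{p,e}}/|\Gamma_{p,e}|$.

\begin{theorem}\label{t4}
If $d=2$ and $u$ is generic, then $\LL(K)\le CK^{-1/2}$.
\end{theorem}

\Proof
All constants below are independent of the small parameter $w$.

\Step{Step 1: the profile.} Choose a smooth field $X$ with $X\cdot\nabla h<0$ off the critical points. In Morse coordinates, let $X=z$ at maxima, let $X=-z$ at minima, and let $X$ be linear and diagonal at saddles. At each saddle, choose the eigenvalues so that $\dv X$ has the sign of $h-\tau$. After a perturbation away from the critical points, no orbit joins two saddles.

The ascending separatrices form the connected $1$-skeleton of a cell decomposition. Its vertices are the maxima, its edges correspond to the saddles, and its faces correspond to the minima. Let ${\cal T}$ be a spanning tree. The descending separatrices of the saddles outside ${\cal T}$ form a graph ${\cal T}'$ disjoint from ${\cal T}$. It is connected and contains all the minima, because a tree does not separate the torus. In both graphs, edges are smooth and meet at positive angles.

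Fix a small $\epsilon>0$ such that $[\tau-3\epsilon,\tau+3\epsilon]$ contains no critical value of $h$. Define the {\it ridges} and the {\it trenches} by
$$
R={\cal T}\cap\{h\le\tau+2\epsilon\},\qquad R'={\cal T}'\cap\{h\ge\tau-2\epsilon\}.
$$
We describe the construction on $R$. The one on $R'$ is obtained by reflecting levels about $\tau$ and reversing fluxes, and is marked with primes.

Call the points of $R$ at level $\tau+2\epsilon$ its {\it tips}. Each component of $R$ has a tip, since ${\cal T}$ is connected and contains the global maximum. Let $t$ be the distance to the tips along $R$, and put $v=\tau+2\epsilon-\epsilon_1t$. For small $\epsilon_1>0$ we have $v>\tau+3\epsilon/2$ and $v-h\ge ct$ on $R$.

The {\it nodes} are the tips, the maxima in $R$, and the finitely many points where $t$ is not smooth. The {\it nodal discs} are centred at the nodes and have radius a large fixed multiple of $w$. Let $\rho=\dist(\cdot,R)$. Extend $v$ to the tube $\{\rho\le2w\}$ with Lipschitz constant at most $C$, so that it is constant along normals outside the nodal discs. Set
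$$
y=h+\chi(\rho/w)(v-h)+\chi(\rho'/w)(v'-h).
$$
Then $\|y-h\|_2^2\le Cw$. Each tube consists of a {\it core} $\{\rho\le w\}$ and {\it flanks} $\{w<\rho<2w\}$.

We claim that, for $|s-\tau|\le\epsilon/2$, the set $\{y=s\}$ is a single closed Lipschitz curve of length at most $C$. Outside the tubes it coincides with $\{h=s\}$. In the tube of $R$ it lies in $\{h\le s\}$ and has the equation
$$
\rho=w\Big(2-\frac{s-h}{v-h}\Big).
$$
The right side has values in $(w,2w]$ and Lipschitz constant $O(w)$. So the level set runs along both sides of $R\cap\{h<s\}$, and likewise of $R'\cap\{h>s\}$, and it has bounded length.

It therefore bounds the surface obtained from $\{h\ge s\}$ by adding a thin neighbourhood of $R$ and deleting one of $R'$. This surface is homotopy equivalent to $(\{h\ge s\}\cup{\cal T})\setminus{\cal T}'$. It is connected, because the ascending orbit of each point of the latter set stays in that set and ends in ${\cal T}$. The Euler characteristic of $\{h\ge s\}$ is the number of extrema above $s$ minus the number of saddles above $s$. Adding $R$ brings into this count the remaining maxima and the remaining saddles of ${\cal T}$. Deleting $R'$ removes the minima and the saddles of ${\cal T}'$. What is left is the Euler characteristic of ${\cal T}$, which is $1$. The surface is thus a disc, and the claim follows.

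\Step{Step 2: the leak and its supply.} We construct a bounded field $Y$, supported in a small fixed neighbourhood of $R$, with three properties:
\begin{itemize}
\item $Y\cdot\nabla h\le0$ everywhere;
\item $Y$ points away from each edge on both sides, uniformly transversally;
\item $\dv Y=k\,{\cal H}^1|_R+(\text{a bounded function})$, with $0\le k\le C$.
\end{itemize}
By a partition of unity, it suffices to do so locally. Near a regular point, take coordinates $(h,\zeta)$ in which the edge lies in $\{\zeta=0\}$, and use $\sgn(\zeta)\partial_\zeta$. At a tip, multiply this field by $1_{\{h<\tau+2\epsilon\}}$. At a saddle, where $h=\text{const}+z_1^2-z_2^2$, use $\sgn(z_2)\partial_{z_2}$. At a maximum, the edges are rays in Morse coordinates. In a sector of angle at most $\pi$ between consecutive rays, use the constant unit bisector. In a wider sector, use the unit normal of each bounding ray on the quarter plane adjacent to it, and zero in between. All jumps off $R$ are tangential, so the three properties hold.

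Now carry the measure $k\,{\cal H}^1|_R$ from the tips to its position along shortest paths in $R$. This gives a vector measure on $R$ with bounded density, directed towards decreasing $v$. Its divergence is $\sum_p\phi_p\delta_p-k\,{\cal H}^1|_R$, where $p$ runs over the tips and $\phi_p\ge0$. Add the funnels $-\phi_pF_{p,e}$, with $e$ the direction of $\nabla h(p)$, and call the sum $I$. Then $\dv(Y+I)$ is a bounded function.

Let $Y_w$ and $I_w$ be the mollifications of $Y+Y'$ and $I+I'$ with a kernel of radius $w$. For a small fixed $\eta>0$, the smooth function
$$
G=g-\eta\dv(Y_w+I_w)
$$
has mean zero and satisfies $\|G-g\|_\infty\le C\eta$.

\Step{Step 3: the main flow.} Let $\Phi_s$ be the flow of $X$. On $\{h\ge\tau-\epsilon\}$, with small cups around the minima removed, define
$$
m(z)=\int_0^\infty G(\Phi_{-s}z)\det D\Phi_{-s}(z)\,ds .
$$
A backward orbit spends a bounded time outside small neighbourhoods of the maxima and saddles above $\tau$, and $\dv X>0$ in those neighbourhoods. Hence $\det D\Phi_{-s}\le Ce^{-cs}$. So $m$ is bounded and continuous, and $\dv(mX)=G$. With $g$ in place of $G$, the integral is positive on $\{h\ge\tau\}$. Choosing first $\epsilon$ and then $\eta$ small, we obtain $m>0$.

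Near each minimum above $\tau$, multiply $mX$ by a cutoff $\kappa$ that is nondecreasing in the Morse radius and vanishes on the removed cup. The remainder
$$
G-\dv(\kappa mX)=(1-\kappa)G-mX\cdot\nabla\kappa
$$
is bounded and nonnegative. Carry it counterclockwise along the level circles to the first ray of $R'$. The resulting angular field points into each ray on one side. On the other side it is $O(\rho')$.

Let $Z^+$ be the total field, extended by zero to $\{h<\tau-\epsilon\}$. It is bounded and satisfies $Z^+\cdot\nabla h\le0$. Since $X$ is tangent to both graphs, outside the nodal discs we have
\begin{equation}\label{tang}
Z^+\cdot\nabla\rho\ge-Cw\ \text{ on the flanks of }R,\qquad Z^+\cdot\nabla\rho'\le Cw\ \text{ on the flanks of }R'.
\end{equation}
The set $\{y>\tau-\epsilon\}$ avoids $R'$ and lies in $\{h>\tau-\epsilon\}\cup\{\rho<2w\}$. So on this set the measure $\dv Z^+-G$ has total variation $O(w)$. Symmetrically, using forward orbits, we get a bounded field $Z^-$ with $Z^-\cdot\nabla h\le0$ which also satisfies \eqref{tang}. The measure $\dv Z^--G$ has total variation $O(w)$ on $\{y<\tau+\epsilon\}$.

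Let $\theta$ increase smoothly from $0$ to $1$ on $[\tau-\epsilon/2,\tau+\epsilon/2]$, and put $Z=\theta(y)Z^++(1-\theta(y))Z^-$. Up to a measure of total variation $O(w)$,
$$
\dv Z=G+\theta'(y)\,q\,|\nabla y|,\qquad q=(Z^+-Z^-)\cdot\frac{\nabla y}{|\nabla y|}.
$$
For almost every $s$ in that interval, the divergence theorem gives
$$
\int_{\{y=s\}}q=-\int_{\{y>s\}}G-\int_{\{y<s\}}G+O(w)=O(w).
$$
By Step 1, $\{y=s\}$ is a single curve. Orient it by $\nabla^\perp y$, and let $\bar q$ be the mean of $q$ on it. Define $\lambda$ on the curve as the primitive of $-\theta'(s)(q-\bar q)$ with respect to arclength that has mean zero. Put $\lambda=0$ at all other levels. Then $|\lambda|\le C$, and the coarea formula gives $\dv(\lambda\nabla^\perp y)=-\theta'(y)(q-\bar q)|\nabla y|$. Therefore
$$
J=\eta I_w+\eta Y_w+Z+\lambda\nabla^\perp y\qquad\text{satisfies}\qquad\|\dv J-g\|_1\le Cw .
$$

\Step{Step 4: the defect.} Take $\alpha=c_0w$ and $\beta=1/(c_0w)$, with $c_0$ small. Everywhere $|I_w|\le C/w$. Outside the nodal discs, $I_w$ is supported in the cores and funnels, where $I_w\cdot\nabla y\le-c|I_w|$. So there its contribution to the integrand of \eqref{defect} is nonpositive. We estimate the rest in four regions.

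{\it Outside the tubes and nodal discs}, $y=h$. The remaining fields are bounded, and their scalar product with $\nabla h$ is at most $Cw$. The integrand is at most $Cw$.

{\it In the cores}, off the nodal discs, these fields and $\nabla y$ are bounded. The integrand is at most $C$, on an area $O(w)$.

{\it In the flanks} of $R$, off the nodal discs, put $B=(v-h)/w$. Then $0\le B\le C/w$ and $\nabla y=-B\nabla\rho+O(1)$. Also $I_w=0$ and $Y_w\cdot\nabla\rho\ge c$. By \eqref{tang}, $J\cdot\nabla y\le-c\eta B+C$. Since $|J|+|\nabla y|\le C(1+B)$, the expression in \eqref{defect} is at most
$$
Cc_0w(1+B)^2-c\eta B+C\le C
$$
for small $c_0$. The area is $O(w)$, and the flanks of $R'$ are treated alike.

{\it In the nodal discs}, $|J|+|\nabla y|\le C/w$. On the support of $I_w$ we have $|\nabla y|\le C$, because that support lies in the cores or near a tip, where $|v-h|\le Cw$. The integrand is thus at most $C/w$, on an area $O(w^2)$.

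Hence $\E(y,J)\le Cw$. Lemma \ref{key} gives $\LL(36c_0^{-2}w^{-2})\le Cw$ for all small $w$, which proves the theorem.
\qed

\section{Construction of near-optimal media for $d\ge3$}\label{s6}

In higher dimension a corridor dams nothing, and its leak is small enough for the lower bound $\alpha$ to stay fixed. The flux must now be exactly compatible with $h$ outside the corridors.

\begin{theorem}\label{t5}
If $d\ge3$ and $u$ is generic, then $\LL(K)\le CK^{-1}$.
\end{theorem}

\Proof
For $\zeta\in\mathbb{R}^{d-1}$, let $\|\zeta\|=\max_i|\zeta_i|$ and
$$
V_r(\zeta)=\frac{\zeta}{(d-1)\,(2\max\{\|\zeta\|,r\})^{d-1}},\qquad\text{so that}\quad\dv V_r=(2r)^{1-d}1_{\{\|\zeta\|<r\}}.
$$

\Step{Step 1: terminals.} An {\it outlet} is a coordinate box $(t,\zeta)\in[-\delta,\delta]^d$ in which $h=h(t,0)-|\zeta|^2$. An {\it inlet} is one in which $h=h(t,0)+|\zeta|^2$. There are arbitrarily small outlets centred at maxima, and inlets centred at minima. Both kinds exist at a regular point $p$: take coordinates $(h,\zeta)$ and put $t=h-h(p)\pm|\zeta|^2$. We require that a box contain no critical point other than its centre.

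Let $\bar V$ be the average of $V_r$ over $r\in[\delta/4,\delta/2]$. Fix a smooth probability density $k$ supported inside $(-\delta,\delta)$, with $k(0)>0$. The terminal then carries the probability measure $k(t)\dv\bar V(\zeta)\,dt\,d\zeta$. Its density $\omega$ on $\T^d$ is continuous. A {\it dipole} is a function $\omega_{\rm in}-\omega_{\rm out}$, where $h$ is larger on the whole inlet than anywhere on the outlet.

We claim that
\begin{equation}\label{dip}
g=G+\sum_{j=1}^nc_j\,(\omega^j_{\rm in}-\omega^j_{\rm out}),\qquad G\in\D,\quad c_j>0,
\end{equation}
with terminals whose axes $\{\zeta=0\}$ are pairwise disjoint.

Note that $\int_{\{h>s\}}g>0$ for $\min h<s<\max h$. For each misplaced maximum, subtract from $g$ a small multiple of a dipole whose outlet is centred there and whose inlet is regular. Treat the misplaced minima symmetrically. Choose the multiples first, and then shrink the boxes at the extrema. The resulting function $g_1$ is positive at all maxima and negative at all minima. It still satisfies $\int_{\{h>s\}}g_1>0$ for the same values of $s$.

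Suppose that $g_1$ is not in the open convex cone obtained by adding to $\D$ all nonnegative combinations of dipoles with regular centres. Then there is a measure $\psi$, not a multiple of $dz$, which is nonnegative on this cone and has $\int g_1\,d\psi\le0$. Lemma \ref{cone}(b) applies to $\psi$. Shrinking the dipoles shows that $\psi_0(p)\ge\psi_0(q)$ for almost all $p,q$ with $h(p)>h(q)$. So $\psi_0$ is a nondecreasing function of $h$ on the whole torus. The layer cake formula and the signs of the atoms now give $\int g_1\,d\psi>0$, a contradiction.

This proves \eqref{dip} except for disjointness. In each regular terminal, replace $\zeta$ by $\zeta-\zeta_0$ and redefine $t$ accordingly. Since $d-1\ge2$, almost every small $\zeta_0$ moves its axis off all the others. As $\D$ is open, \eqref{dip} persists.

\Step{Step 2: a corridor for each dipole.} Join the axes of the inlet and the outlet of each dipole into a smooth embedded arc. Since $d\ge3$, the arcs can be taken pairwise disjoint, and away from all critical points except the centres of their own terminals. Fix one arc. Extend the terminal coordinates, up to reflections and translations, to tubular coordinates $(t,\zeta)$ in which the arc is $[0,T]\times\{0\}$, with the inlet first.

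We may assume that $h(t,0)$ has finitely many critical points. At those between the terminals, rotate the frame so that $\nabla_\zeta h$ is not parallel to a coordinate axis. In these coordinates, at every regular point of the arc,
\begin{equation}\label{face}
\nabla h\ \text{ is not parallel to any }\zeta_i\text{-axis}.
\end{equation}

Choose a smooth $v(t)$ with $v'<0$ on $[0,T]$ such that $b(t)=v(t)-h(t,0)$ vanishes at $0$ and $T$, is negative on the rest of the inlet axis, and is positive on the rest of the outlet axis. This is possible because the inlet is higher than the outlet. In the tube $[0,T]\times\{\|\zeta\|\le2w\}$, put
$$
y=h+b(t)\chi(\|\zeta\|/w),
$$
and let $y=h$ outside the tubes. Then $\|y-h\|_2^2\le Cw^{d-1}$.

Choose a smooth weight $\pi(t)>0$ with $\int_0^T\pi b=0$. For a small fixed $\eta>0$, set
$$
k_0=c_j(k_{\rm out}-k_{\rm in}),\qquad k_1=\eta w^{d-3}\pi b,\qquad\phi(t)=-\int_0^t(k_0+k_1).
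$$
Here $k_0$ is the exchange at the terminals and $k_1$ is the leak. We have $\phi\ge0$, $\phi(0)=\phi(T)=0$, and $\phi\ge c_j/2$ between the terminals. For $0\le t\le T$, define
$$
P_1=\phi\,(2w)^{1-d}1_{\{\|\zeta\|<w\}}\,\partial_t,\qquad P_2=k_0\,(V_w-\bar V),\qquad P_3=k_1V_w\,1_{\{\|\zeta\|<2w\}},
$$
where $P_2$ lives in the two terminal boxes. The divergence of their sum is $c_j(\omega^j_{\rm in}-\omega^j_{\rm out})-\nu$. Here $\nu$ is a measure on the lateral faces of the tube. Its density has the sign of $b$ and size at most $C\eta/w$.

We disperse $\nu$ as follows. At a point $p$ of a face with outer normal $n$, let $e(p)$ be the direction of $n-\sgn(b)\nabla h/|\nabla h|$, computed in the chart. Put
$$
P_4=\int F_{p,e(p)}\,\nu(dp).
$$
The angle between $n$ and $\sgn(b)\nabla h(p)$ is bounded below. Between the terminals this follows from \eqref{face}, and in them $\sgn(b)\,n\cdot\nabla h<0$. So we can fix the aperture and radius of the sectors, independently of $w$ and $\eta$, with two properties. First, each sector is uniformly transversal to its face and lies beyond it. Second,
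\begin{equation}\label{spray}
\sgn(b(p))\,F_{p,e(p)}\cdot\nabla h\le-c\,|F_{p,e(p)}|\,|\nabla h| .
\end{equation}
Away from critical points, \eqref{spray} holds by continuity. Near a maximum, $\nabla h=-2z$ and $e(p)\cdot p\ge|p|/\sqrt2$. So each unit direction $e'$ of a narrow sector has $e'\cdot p\ge|p|/2$, and then $e'\cdot z\ge|z|/2$ along the ray $z=p+se'$. Minima are symmetric.

If $z$ is at distance $r$ from the hyperplane of a face, only points of that face within distance $Cr$ of $z$ contribute to $P_4(z)$. For these, $|F_{p,e(p)}(z)|\le Cr^{1-d}$. Thus $|P_4|\le C/w$. Moreover, $\nu$ has total variation at most $C\eta w^{d-3}\le C\eta$. Hence
$$
\big\|\dv(P_1+P_2+P_3+P_4)-c_j(\omega^j_{\rm in}-\omega^j_{\rm out})\big\|_\infty\le C\eta .
$$
For small $\eta$, \eqref{dip} and Lemma \ref{cone}(a) give a field $J_0$, satisfying \eqref{desc} uniformly in $w$, whose sum $J$ with the fields of all the corridors has $\dv J=g$.

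\Step{Step 3: the defect.} Take $\alpha=c_0$ and $\beta=w^{1-d}/c_0$, with $c_0$ small. Call a summand $P$ of $J$ {\it efficient} at a point if $|P|^2\le-Cw^{1-d}P\cdot\nabla y$ there. The number of summands is fixed. So an efficient summand contributes at most $\frac12P\cdot\nabla y\le0$ to the expression in \eqref{defect}.

The field $P_1$ is efficient, since $\partial_ty=v'+O(w)\le-c$ on its support. The field $P_2$ has the form $\sgn(b)\mu\zeta$ with $0\le\mu\le Cw^{1-d}$. Outside the tubes, and in the part of the tube around its own axis, $P_2\cdot\nabla y\le-2\mu|\zeta|^2$. So it is efficient there. The same argument applies to $P_3$ along the terminal axes. The field $P_4$ vanishes in its own tube. It is efficient outside the tubes, by \eqref{spray}, the bound $|\nabla h|\ge cw$ on its support, and $w^{-2}\le w^{1-d}$. In all remaining parts of the tubes, $P_2$ and $P_4$ are bounded independently of $w$.

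{\it Outside the tubes}, all corridor fields are efficient and $J_0$ satisfies \eqref{desc}. The integrand vanishes for small $c_0$.

{\it In a core} $\{\|\zeta\|<w\}$, the gradient $\nabla y$ is bounded. The only summand that may be neither bounded nor efficient is $P_3$ between the terminals. It has size $O(1/w)$, and is absorbed by $P_1\cdot\nabla y\le-cw^{1-d}$. The integrand is at most $C$.

{\it In a flank} $\{w<\|\zeta\|<2w\}$, put $B=|b|/w$. Then $|\nabla y|+|P_3|\le C(1+B)$ and $P_3\cdot\nabla y\le-c\eta B^2+CB$. The expression in \eqref{defect} is at most
$$
Cc_0(1+B)^2-c\eta B^2+C(1+B)\le C .
$$

Hence $\E(y,J)\le Cw^{d-1}$. Since $\beta/\alpha=c_0^{-2}w^{1-d}$, Lemma \ref{key} proves the theorem.
\qed

Combining Theorems \ref{t3}, \ref{t4} and \ref{t5} with the trivial bound $\LL\le\M^*$, we obtain the main result.

\begin{corollary}
If $u$ is generic on $\T^d$ and $\gamma(u)<0$, then the law \eqref{law} holds.
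\end{corollary}

\section{A community on a lattice}\label{s7}

We return to \eqref{model}, with $N=n^d$ agents on $(\mathbb{Z}/n\mathbb{Z})^d$ and convictions $u_i=u(i/n)$. Only nearest neighbours may be linked, with arbitrary nonnegative weights. Let $\LL_N$ be the unrestricted {\bf HMO} minus the supremum of the mean equilibrium opinion over these networks. The mesh now plays the part of the contrast, since no corridor can be thinner than one agent.

\begin{theorem}\label{t6}
Let $u$ be generic with $\gamma(u)<0$, and let $1\le d\le4$. Then $\LL_N\asymp N^{-(d-1)/d}$ for large $N$. The lower bound holds in every dimension.
\end{theorem}

\Proof
Let $\tau_n$ be the quadratic mean of the $u_i$, and put $h_i=(u_i+\tau_n)/2$, $f_i(s)=s(u_i-s)$ and $g_i=f_i(h_i)$. Then $\tau_n\to\tau$ and $\sum g_i=0$. As in Proposition \ref{p1}, the loss of a network with equilibrium $x$ is $(\tau_nN)^{-1}\sum(x_i-h_i)^2$.

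For the lower bound, use the collars from the proof of Theorem \ref{t3}. Call a site bad if $|x_i-h(i/n)|>\delta$. Each of the two parts of $N_j\cap\{|h-s_j|>2\delta\}$ contains at least $c_2n$ disjoint slabs of the form $\{|h-s|\le\|\nabla h\|_\infty/n\}$. If there are $c_2n$ or more bad sites, the loss is at least $cn^{1-d}$.

Otherwise, each part has a slab without bad sites. Between the middle levels of the two slabs of $N_j$, let $W$ consist of the sites with $x_i>s_j$. Elsewhere, let it consist of the sites in $U$. The two rules agree on the slabs, so every link leaving $W$ leads to a lower opinion. Adding the equilibrium equations over $W$ gives $\sum_Wf_i(x_i)\ge0$. On the other hand, \eqref{deficit} gives $\sum_Wg_i\le-c_1N$ for large $n$. Thus the loss is at least $c$.

For the upper bound, form a set $H$ of sites from three parts:
\begin{itemize}
\item the corners of the lattice cubes that meet $\{|u-\tau_n|\le\|\nabla u\|_\infty/n\}$;
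\item the sites within distance $C_1/n$ of a critical point, with $C_1$ large;
\item a bounded number of paths of length $O(n)$ that make $H$ connected.
\end{itemize}
This is possible because $\tau$ is a regular value of $u$. Put $y_i=\tau_n$ on $H$ and $y_i=h_i$ elsewhere. The first part has $O(n^{d-1})$ sites, on which $|y_i-h_i|\le C/n$. Therefore
$$
\sum(y_i-h_i)^2\le C(n^{d-3}+n)\le Cn .
$$

By Taylor's formula, each site outside $H$ with $u_i>\tau_n$ has a neighbour with $\tau_n<u_j<u_i$, and hence with $y_j<y_i$. Choose one as its parent. Similarly, each site outside $H$ with $u_i<\tau_n$ has a parent with $y_j>y_i$. This gives a forest rooted in $H$. From each site to its parent, send the sum of the $g_k$ over its subtree. This flux has the sign of $y_i-y_j$.

Give the links inside $H$ a large weight $\Lambda$. Since $H$ is connected and $\sum g_i=0$, a change of $y$ on $H$ of size $O(1/\Lambda)$ makes the total outflow equal to $g_i$ at each site of $H$ as well. Give each forest link the positive weight that produces its flux. Now $\sum_ja_{ij}(y_i-y_j)=g_i$ for all $i$.

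Multiply these equations by $y_i-x_i^2/y_i$, multiply the equilibrium equations by $x_i-y_i^2/x_i$, and add. Each link contributes
$$
a_{ij}(x_iy_j-x_jy_i)^2\Big(\frac1{x_ix_j}+\frac1{y_iy_j}\Big)\ge0 .
$$
Consequently
$$
\sum(x_i+y_i)(x_i-y_i)^2\le\sum\big(g_i-f_i(y_i)\big)\big(y_i-x_i^2/y_i\big)\le C\sum|h_i-y_i|\,|x_i-y_i| .
$$
For large $\Lambda$ this gives $\sum(x_i-h_i)^2\le Cn$, so the loss is at most $Cn^{1-d}$.
\qed

\section{Conclusions and remarks}\label{s8}

Under uniform stubbornness, the results describe how far the optimal value of \cite{RT} survives when agents interact only with their neighbours.

\begin{itemize}
\item Locality alone costs nothing in dimension $d\ge2$. For every bounded conviction bounded away from zero, the supremum over all media is $\frac12(\int u+\|u\|_2)$. This is also the supremum of the total population in the diffusive logistic model.
\item For generic periodic convictions and $d\ge2$, a finite contrast gives the same supremum exactly when the cut constant $\gamma$ is positive.
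\item When $\gamma$ is negative, the loss has exact order $1$, $K^{-1/2}$ or $K^{-1}$ in dimension one, two, or higher. The planar rate is slower because a corridor must be wide enough both to conduct and to limit its leak.
\item On a lattice of dimension at most four, the same obstruction causes a loss of exact order $N^{-(d-1)/d}$.
\end{itemize}

Several questions remain open. We have not shown that $K^{1/2}\LL(K)$ for $d=2$, or $K\LL(K)$ for $d\ge3$, has a limit. We have not determined the rate when $\gamma=0$, when $u$ has jumps, or when $\Omega$ has a boundary. Finally, with heterogeneous stubbornness the ideal source need not change sign at a single level. The planar construction uses that property, and it would be interesting to know whether the exponent $1/2$ persists without it.

\end{document}
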